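# A Derivative-Free Algorithm with an Asymptotic Evaluation Complexity of $\mathcal{O}(\log\log\epsilon^{-1})$ for Continuous Subanalytic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a single deterministic algorithm, using function values only, whose iterates converge R-quadratically to a global minimizer of every continuous subanalytic function on $\mathbb{R}^n$ that attains its minimum. The function may be nonconvex, nondifferentiable, and non-Lipschitz, and its minimizers may be singular or nonisolated. The number of evaluations per iteration is bounded by a constant that depends on the function. Hence, for each such function, accuracy $\epsilon$ is reached after $\mathcal{O}(\log\log\epsilon^{-1})$ evaluations. The same holds for feasible problems with continuous subanalytic constraints on a box, without a constraint qualification. The main step is to impose a sufficient decrease test, of the kind used in the TRACE algorithm, with equality. We prove that a nested system of such equations always has an analytic curve of nonsingular solutions leading to a minimizer. We also prove that, for deterministic methods, the $\log\log$ order is optimal and its coefficient must depend on the function, even if derivatives of any fixed order are supplied. The results are asymptotic and assume exact arithmetic, and the cost of an iteration is exponential in $n$.

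**Keywords** nonconvex optimization · nonsmooth optimization · degenerate minimizers · subanalytic functions · local convergence · evaluation complexity

**Mathematics Subject Classification (2020)** 32B20 · 49M15 · 65K05 · 65Y20 · 90C26 · 90C56 · 90C60

## 1 Introduction

A method for solving
$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$
is expected to be reliable far from a solution and fast near one. The TRACE algorithm of Curtis, Robinson, and Samadi [7] showed that a trust region method can meet both demands. It reaches $\|\nabla f(x_k)\|\le\epsilon$ in $\mathcal{O}(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz, and it converges Q-quadratically to a limit at which the Hessian is positive definite. The global bound has since been refined [13] and, under additional smoothness, improved [14].

The local guarantee depends on its nondegeneracy hypothesis. TRACE accepts a step $s$ only if
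$$f(x)-f(x+s)\ \ge\ \eta\|s\|^3, \tag{1.2}$$
and this inequality can rule out even linear convergence. For $f(x)=x^4$ it gives $|s|\le\eta^{-1/3}|x|^{4/3}$. If $0<|x_0|\le\eta/8$, then $|x_{k+1}|^{-1/3}\le|x_k|^{-1/3}+2\eta^{-1/3}$ for all $k$, so the error decays no faster than $k^{-3}$. This raises the question of what fast local convergence really requires.

Existing results replace nondegeneracy by other structure. For smooth functions, superlinear rates hold under error bounds [16,24] and, for tensor methods, under uniform convexity of low enough degree [9]. Adaptive gradient steps give a nearly linear rate under quartic growth [8]. For nonsmooth functions, superlinear rates hold when there is a well-behaved active manifold [17,18], or under sharpness with known optimal value [6]. Semismooth Newton methods apply to tame equations with nonsingular generalized Jacobians [3].

A second line of work uses algebraic structure. The power series endgame of Morgan, Sommese, and Wampler [21] computes singular solutions of analytic systems by extrapolating a fractional power series along a homotopy path. A superlinear endgame for corank-one polynomial systems appears in [15], and related reparametrizations of the semidefinite central path appear in [1,20]. Renegar [22] obtains a doubly logarithmic dependence on the accuracy for explicitly given polynomial formulas. All of these methods are supplied with smooth equations that describe the solution.

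The purpose of this paper is to show that, for subanalytic objectives, fast convergence needs no smoothness, no growth or regularity condition, and no description of the problem beyond its values. We prove the following.

- For every continuous subanalytic $f$ that attains its minimum, Algorithm 1 converges R-quadratically to a global minimizer, with a bounded number of evaluations per iteration (Theorem 3.8). Feasible problems with continuous subanalytic constraints on a box are covered as well (Corollary 3.9).
- For each such $f$, the evaluation complexity is $\mathcal{O}(\log\log\epsilon^{-1})$. Alternating the method with TRACE retains the $\mathcal{O}(\epsilon^{-3/2})$ bound under the assumptions of [7] (Theorem 3.10).
- Our method thus has an R-order $\tau(f)>1$ per evaluation. No deterministic method achieves one order $\tau>1$ for all functions in the class, even with $n=1$ and derivatives of any fixed order (Theorem 3.11).

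We know of no earlier superlinear rate for this class, or even for its convex Lipschitz members.

The idea comes from (1.2), which involves no derivatives and no model. Consider the steps that pass such a test *with equality*, and allow the exponent to be an integer other than three. We show that a nested system of these equations has nonsingular solutions whose sample points all avoid the nonsmooth set of $f$ (Theorem 3.4). These solutions form an analytic curve that leads to a minimizer. This theorem is the main contribution, since it supplies the smooth equations that an endgame needs.

Several other ingredients are borrowed. Extrapolation along the curve follows [21], and successively smaller perturbations are standard in real algebraic geometry [2]. Unknown parameters are found by enumeration, as in [12]. The lower bound adapts the perturbation argument of Brent, Winograd, and Wolfe [4].

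The algorithm is meant to establish what is possible, and we do not propose it for computation. An iteration that is not cut short uses more than $4^n$ evaluations, arithmetic is exact, and there is no effective bound on when the fast phase begins. Some limitation of the last kind is unavoidable in global optimization; see §3.4.

This paper is organized as follows. We state the algorithm in §2. In §3, we construct the curve (§3.1), prove local (§3.2) and global (§3.3) convergence, and give upper and lower complexity bounds (§3.4). Concluding remarks are in §4.

*Notation.* Norms of vectors and matrices are Euclidean and spectral, respectively. We write $\Pi_r$ for the projection onto $[-r,r]^n$, and $e_i$ for a coordinate vector. Constants in $\mathcal{O}(\cdot)$ may depend on $f$, $n$, and the integer parameters in use, but not on $\lambda$, $k$, or $\epsilon$.

*Citations.* We call a set or function *definable* if it is globally subanalytic. The published properties of such objects that we use are stated as (P1)–(P7) in Appendix A. Every set below is built from definable data by a first-order formula, so it is definable by (P1). We do not repeat this each time.

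## 2 Algorithm Description

Unless stated otherwise, we make the following assumption.

**Assumption 2.1** *The function $f:\mathbb{R}^n\to\mathbb{R}$ is continuous, its graph over each cube $[-r,r]^n$ is subanalytic, and it attains its infimum $f_*$.*

Real analytic functions and continuous semialgebraic functions satisfy the first two requirements. These requirements are preserved by sums, products, composition, maxima, minima, and positive rational powers of absolute values. They are also preserved by minimization or maximization over a box of auxiliary variables.

For a positive integer $r$, define
$$F(x):=f(\Pi_r x)+\|x-\Pi_r x\|. \tag{2.1}$$
One value of $F$ costs one value of $f$.

When $n=1$, our equation is
$$F(t)-F(t+h)=c,\qquad h=\lambda^{a},\quad c=\lambda^{b}, \tag{2.2}$$
where $a$ and $b$ are positive integers and $\lambda>0$ is small. It asks that a step of length $h$ decrease $F$ by exactly $h^{b/a}$. For example, if $F(t)=|t|$ and $c<h$, then the solution is $t=-(h+c)/2$. The two sample points straddle the kink, and the equation is smooth and nonsingular there.

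For general $n$, we nest this equation one coordinate at a time. Introduce an unknown $t_\sigma$ for each binary string $\sigma$ of length less than $n$, so that $t\in\mathbb{R}^m$ with $m=2^n-1$. Given positive numbers $h_j$ and $c_j$ for $j=1,\dots,n$, define a *sample point* $y^\beta\in\mathbb{R}^n$ for each $\beta\in\{0,1\}^n$ by
$$y^\beta_j:=t_{\beta_1\cdots\beta_{j-1}}+\beta_jh_j,\qquad j=1,\dots,n.$$
The *decrease equations* are
$$F(y^{\sigma00\cdots0})-F(y^{\sigma10\cdots0})=c_j\qquad\text{for } j=1,\dots,n\text{ and }\sigma\in\{0,1\}^{j-1}, \tag{2.3}$$
where strings are padded with zeros to length $n$. For $n=2$, they read
$$\begin{aligned}
F(t_\emptyset,t_0)-F(t_\emptyset+h_1,t_1)&=c_1,\\
F(t_\emptyset,t_0)-F(t_\emptyset,t_0+h_2)&=c_2,\\
F(t_\emptyset+h_1,t_1)-F(t_\emptyset+h_1,t_1+h_2)&=c_2.
\end{aligned}$$
We call $y(t):=y^{0\cdots0}$ the *lead point*. Its coordinates are components of $t$. A solution of (2.3) is *regular* if $F$ is $C^2$ near every sample point and the Jacobian of (2.3) with respect to $t$ is nonsingular.

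Given vectors $a$ and $b$ of $n$ positive integers, set $h_j=\lambda^{a_j}$ and $c_j=\lambda^{b_j}$. Let $E(t,\lambda)\in\mathbb{R}^m$ be the resulting residual of (2.3). One value of $E$ costs $2^n$ values of $f$.

A *configuration* is a tuple $(r,a,b,p,\bar\lambda,\bar t)$, where $r$, $a$, and $b$ are as above, $p$ is a positive integer, $\bar\lambda\in\mathbb{Q}\cap(0,1/4]$, and $\bar t\in\mathbb{Q}^m$. There are countably many configurations. In Algorithm 1, the quantities $r$, $p$, and $E$ refer to the configuration currently loaded.

---

**Algorithm 1** Extrapolation of Decrease Equations

**Require:** an enumeration of all configurations, and a sequence $\{u_k\}$ that is dense in $\mathbb{R}^n$

1. load the first configuration and set $(\lambda_0,t_0)\leftarrow(\bar\lambda,\bar t)$
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp; set $x_k\leftarrow\Pi_r y(t_k)$ and $\hat f_k\leftarrow\min\{f(u_0),\dots,f(u_k)\}$
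4. &emsp; set $t^+\leftarrow$ EXTRAPOLATE$(t_k,\lambda_k)$ and, unless this fails, $x^+\leftarrow\Pi_r y(t^+)$
5. &emsp; **if** Step 4 did not fail, $\|x^+-x_k\|\le\lambda_k^{1/2}$, and $f(x^+)\le\hat f_k+\lambda_k^{1/p}$ **then** [accept]
6. &emsp;&emsp; set $(\lambda_{k+1},t_{k+1})\leftarrow(\lambda_k^2,t^+)$
7. &emsp; **else** [reject]
8. &emsp;&emsp; load the next configuration and set $(\lambda_{k+1},t_{k+1})\leftarrow(\bar\lambda,\bar t)$

**procedure** EXTRAPOLATE$(t,\lambda)$

9. set $\delta\leftarrow\lambda^p$ and let $M$ have columns $(E(t+\delta e_i,\lambda)-E(t,\lambda))/\delta$ for $i=1,\dots,m$
10. **if** $M$ is singular **then** fail
11. **for** $i=0,\dots,2p$ **do**
12. &emsp; set $w_i\leftarrow t$, then repeat $4p+4$ times: $w_i\leftarrow w_i-M^{-1}E(w_i,\lambda+i\delta)$
13. **return** the value at $\lambda^2$ of the polynomial of degree at most $2p$ that equals $w_i$ at $\lambda+i\delta$ for all $i$

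---

We make three remarks about the method.

- An iteration factors one $m\times m$ matrix and uses at most
$$N_p:=2^n\big(2^n+(2p+1)(4p+4)\big)+2 \tag{2.4}$$
values of $f$. It is well defined for any real-valued $f$.
- The algorithm never tests whether $f$ is smooth or a solution is regular. The two inequalities in Step 5 ensure that any configuration that is never rejected produces the desired convergence.
- The points $u_k$ serve only to reject, eventually, a configuration that converges to a nonoptimal point.

## 3 Convergence Analysis

In §3.1 and §3.2, fix $r$ so that $[-r,r]^n$ contains a minimizer of $f$. Then $F$ is definable, uniformly continuous, and coercive. Its minimum value is $f_*$, and its minimizers are the minimizers of $f$ in that cube. Its modulus of continuity
$$\omega(h):=\sup\{|F(x)-F(x')|:\|x-x'\|\le h\}$$
is definable, nondecreasing, and tends to zero with $h$. By (P6), there is $\gamma\in(0,1]$ such that
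$$\omega(h)=\mathcal{O}(h^\gamma)\quad\text{as }h\to0. \tag{3.1}$$
The same argument shows that every continuous definable function on a cube is Hölder continuous.

### 3.1 A Regular Path to a Minimizer

The goal of this subsection is to show that (2.3) has regular solutions with nearly optimal lead points. We argue by downward induction on the number of coordinates that are held fixed.

For $0\le j\le n$ and $z\in\mathbb{R}^j$, let
$$\varphi_j(z):=\min_{z'\in\mathbb{R}^{n-j}}F(z,z').$$
Thus $\varphi_n=F$ and $\varphi_0=f_*$. For $j\ge1$, the function $\varphi_j$ is definable and coercive, and $\omega$ bounds its modulus of continuity.

Let $S_j(z)$ denote the system (2.3) for the function $F(z,\cdot)$ of the last $n-j$ variables, with parameters $h_i$ and $c_i$ for $i>j$. We regard its sample points as points of $\mathbb{R}^n$. A solution is regular if $F$ is $C^2$ in all $n$ variables near each sample point and the Jacobian with respect to the unknowns is nonsingular. The *value* of a solution is the value of $F$ at its lead point, which is at least $\varphi_j(z)$. The system $S_n(z)$ has no equations and has the single sample point $z$, while $S_0$ is (2.3).

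Write $R(z,w)$ for the residual of $S_j(z)$ at the unknowns $w$, and $V(z,w)$ for the value of $F$ at the lead point. For $x\in\mathbb{R}^{j-1}$, the system $S_{j-1}(x)$ has unknowns $(t,w^0,w^1)$ with $t\in\mathbb{R}$, and it reads
$$\begin{gathered}
R((x,t),w^0)=0,\qquad R((x,t+h_j),w^1)=0,\\
V((x,t),w^0)-V((x,t+h_j),w^1)=c_j.
\end{gathered}\tag{3.2}$$
Its value is $V((x,t),w^0)$.

The induction hypothesis is the following statement.

**(I$_j$)** *There are positive integers $a_i$ and $b_i$ for $j<i\le n$, and a definable set $B_j\subset\mathbb{R}^j$ of dimension less than $j$, with the following property. For each $z\notin B_j$ and all sufficiently small $\mu>0$, the system $S_j(z)$ with $h_i=\mu^{a_i}$ and $c_i=\mu^{b_i}$ has a regular solution of value at most $\varphi_j(z)+(n-j)\omega(\mu)$.*

The threshold on $\mu$ may depend on $z$. When (I$_j$) holds, we write $S_j(z;\mu)$ for this system. Our first lemma makes the threshold locally uniform and the solution differentiable, away from a set of lower dimension.

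**Lemma 3.1** *Suppose that (I$_j$) holds for some $j\ge1$. Then there are a definable set $B\subset\mathbb{R}^j$ of dimension less than $j$, a definable open set $G\subset\mathbb{R}^j\times(0,1)$, and a definable $C^1$ map $T$ on $G$ with the following properties.*

1. *For $(z,\mu)\in G$, the vector $T(z,\mu)$ is a regular solution of $S_j(z;\mu)$. Its value $\psi(z,\mu)$ is $C^1$ on $G$ and satisfies*
$$0\le\psi(z,\mu)-\varphi_j(z)\le(n-j)\omega(\mu). \tag{3.3}$$
2. *For each compact $Q\subset\mathbb{R}^j\setminus B$, there is $\bar\mu>0$ with $Q\times(0,\bar\mu)\subset G$.*

*Proof* Let $G_0$ be the set of $(z,\mu)\in\mathbb{R}^j\times(0,1)$ for which $S_j(z;\mu)$ has a regular solution of value at most $\varphi_j(z)+(n-j)\omega(\mu)$. By (P3), choose such a solution $T(z,\mu)$ definably on $G_0$, and set $T=0$ elsewhere.

Let $N$ be the set of points of $\mathbb{R}^j\times(0,1)$ that have no neighborhood on which both $T$ and the indicator function of $G_0$ are $C^1$. By (P4), $\dim N\le j$. The set $G:=G_0\setminus N$ is open, since the indicator is locally constant off the relatively closed set $N$. Part 1 follows because $F$ is $C^2$ near the sample points.

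Now set $B:=B_j\cup\{z:(z,0)\in\operatorname{cl}N\}$. The points $(z,0)$ in this definition lie in $\operatorname{cl}N\setminus N$, so (P5) gives $\dim B<j$. If $z\notin B$, then there are an open ball $U$ about $z$ and $\bar\mu>0$ such that $U\times(0,\bar\mu)$ does not meet $N$. The indicator of $G_0$ is constant on this connected set. By (I$_j$), it equals one at $(z,\mu)$ for small $\mu$. Hence $U\times(0,\bar\mu)\subset G$, and part 2 follows by taking a finite subcover of $Q$. □

The next lemma frees one more coordinate. A minimizer of $\varphi_j(x,\cdot)$ may well correspond to a point of $B$. The positive right-hand side $c$ is what moves the sample points off that set.

**Lemma 3.2** *In the setting of Lemma 3.1, let $x\in\mathbb{R}^{j-1}$ be such that $\{t:(x,t)\in B\}$ is finite, and let $h\in(0,1)$. Then, for every sufficiently small $c>0$, the following holds for all sufficiently small $\mu>0$, with a threshold that may depend on $c$.*

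$(\ast)$ *The system $S_{j-1}(x)$ with $h_j=h$, $c_j=c$, and $(h_i,c_i)=(\mu^{a_i},\mu^{b_i})$ for $i>j$ has a regular solution of value at most $\varphi_{j-1}(x)+(n-j+1)\omega(h)$.*

*Proof* Let $t_*$ be the smallest minimizer of $\varphi_j(x,\cdot)$, and define the continuous function
$$D(t):=\varphi_j(x,t)-\varphi_j(x,t+h).$$
Then $D(t_*-h)>0\ge D(t_*)$. Let $t'$ be the smallest zero of $D$ in $[t_*-h,t_*]$, so that $D>0$ on $[t_*-h,t')$. By the finiteness assumption, there is $\underline t\in(t_*-h,t')$ such that neither $(x,t)$ nor $(x,t+h)$ belongs to $B$ for any $t\in[\underline t,t')$.

For $\mu\in(0,1)$, define
$$D_\mu(t):=\psi((x,t),\mu)-\psi((x,t+h),\mu)$$
on the open set of $t$ for which both arguments lie in $G$. This function is $C^1$. Its critical points form a finite union of points and intervals, and it is constant on each such interval. Thus its set $C_\mu$ of critical values is finite, and by (P2) there is $J$ with $|C_\mu|\le J$ for all $\mu$.

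Call $c$ *exceptional* if $c\in C_\mu$ for arbitrarily small $\mu$. By (P1), an exceptional value lies in $C_\mu$ for all sufficiently small $\mu$. Therefore there are at most $J$ exceptional values. It follows that every sufficiently small $c>0$ is nonexceptional and satisfies $c<D(\underline t)$. Fix such a $c$.

Since $D(t')=0$, there is $\overline t\in(\underline t,t')$ with $D(\overline t)<c$. By part 2 of Lemma 3.1, for small $\mu$ the function $D_\mu$ is defined on all of $[\underline t,\overline t]$. By (3.3), it converges uniformly to $D$ there. Hence, for all sufficiently small $\mu$, there is $t\in(\underline t,\overline t)$ with $D_\mu(t)=c$. Since $c$ is nonexceptional, we may also assume that $D_\mu'(t)\ne0$.

Set $w^0:=T((x,t),\mu)$ and $w^1:=T((x,t+h),\mu)$. Then $(t,w^0,w^1)$ solves (3.2), and $F$ is $C^2$ near all of its sample points. In the Jacobian of (3.2), the two blocks $\partial_wR$ are nonsingular. Differentiating $R(z,T(z,\mu))=0$ with respect to the last coordinate $z_j$ gives
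$$\partial_{z_j}\psi=\partial_{z_j}V-\partial_wV\,(\partial_wR)^{-1}\partial_{z_j}R.$$
Thus the Schur complement of those two blocks is $D_\mu'(t)\neq0$, and the solution is regular.

Finally, $|t-t_*|\le h$ and $\varphi_j(x,t_*)=\varphi_{j-1}(x)$. For $\mu\le h$, the value of the solution therefore satisfies
$$\psi((x,t),\mu)\le\varphi_j(x,t)+(n-j)\omega(\mu)\le\varphi_{j-1}(x)+(n-j+1)\omega(h),$$
as required. □

We now replace the two thresholds in Lemma 3.2 by powers of $h$.

**Lemma 3.3** *Statement (I$_j$) holds for $j=n,n-1,\dots,0$.*

*Proof* For $j=n$, let $B_n$ be the set of points near which $F$ is not $C^2$, and apply (P4).

Suppose that (I$_j$) holds for some $j\ge1$, and let $B$ be as in Lemma 3.1. Let $B_{j-1}$ be the set of $x\in\mathbb{R}^{j-1}$ for which $\{t:(x,t)\in B\}$ is infinite. By (P5), $\dim B_{j-1}<j-1$. In particular, $B_0$ is empty.

For $x\notin B_{j-1}$ and $h\in(0,1)$, let $\bar c(x,h)$ be the supremum of those $c'\in(0,1]$ such that, for each $c\in(0,c')$, statement $(\ast)$ holds for all sufficiently small $\mu$. This function is definable, and it is positive by Lemma 3.2. By (P7), there is a positive integer $\alpha$, independent of $x$, such that $h^\alpha<\bar c(x,h)$ for all sufficiently small $h$.

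Next, let $\bar\mu(x,h)$ be the supremum of those $\mu'\in(0,1]$ such that $(\ast)$ holds with $c=h^\alpha$ for all $\mu\in(0,\mu')$. Set $\bar\mu(x,h)=1$ if there is no such $\mu'$; for each $x$, this case does not occur when $h$ is small. By (P7) again, there is a positive integer $\alpha'$, independent of $x$, such that $h^{\alpha'}<\bar\mu(x,h)$ for all sufficiently small $h$.

Thus, for each $x\notin B_{j-1}$, statement $(\ast)$ holds with $c=h^\alpha$ and $\mu=h^{\alpha'}$ for all sufficiently small $h$. This is (I$_{j-1}$), with $(a_j,b_j)=(1,\alpha)$ and with the earlier exponents multiplied by $\alpha'$. □

The main result of this subsection follows.

**Theorem 3.4** *Under Assumption 2.1, and with $r$ as above, there are vectors $a$ and $b$ of positive integers and a map $\xi$ into $\mathbb{R}^m$, real analytic near $0\in\mathbb{R}$, with the following properties. For all sufficiently small $\lambda>0$, the vector $\xi(\lambda)$ is a regular solution of $E(\cdot,\lambda)=0$. Moreover, $y(\xi(0))$ is a global minimizer of $f$ in $[-r,r]^n$.*

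*Proof* By (I$_0$) and (P3), there are exponents and a definable map $\zeta$ such that, for small $\mu>0$, the vector $\zeta(\mu)$ is a regular solution of $S_0$ with parameter $\mu$ and
$$F(y(\zeta(\mu)))\le f_*+n\omega(\mu). \tag{3.4}$$
Every nonzero $\beta\in\{0,1\}^n$ has the form $\sigma10\cdots0$. By (2.3) and induction on the number of ones in $\beta$, no sample point has a larger value than the lead point. Since $F$ is coercive, the sample points remain bounded as $\mu\to0$. Each unknown $t_\sigma$ is a coordinate of a sample point, so $\zeta$ is bounded near zero.

By (P6), there is a positive integer $q$ such that $\xi(\lambda):=\zeta(\lambda^q)$ extends analytically to a neighborhood of zero. Multiply all exponents by $q$. Letting $\mu\to0$ in (3.4) shows that $y(\xi(0))$ minimizes $F$. □

### 3.2 Local Convergence

Fix $a$, $b$, and $\xi$ as in Theorem 3.4. As $\lambda\to0$, the Jacobian along the curve may become singular, and the sample points may approach the nonsmooth set of $F$. We first show that this happens at most at a polynomial rate. Let $J(\lambda):=\partial_tE(\xi(\lambda),\lambda)$.

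**Lemma 3.5** *There is a positive integer $K$ such that the following holds for all sufficiently small $\lambda>0$. The map $E$ is $C^2$ on the ball of radius $\lambda^K$ about $(\xi(\lambda),\lambda)$, its second derivative has norm at most $\lambda^{-K}$ there, and $\|J(\lambda)^{-1}\|\le\lambda^{-K}$.*

*Proof* The sample points are polynomial in $(t,\lambda)$. By regularity, $E$ is therefore $C^2$ near $(\xi(\lambda),\lambda)$. Let $\rho(\lambda)>0$ be half the supremum of the radii, at most one, of open balls about this point on which $E$ is $C^2$. Let $L(\lambda)$ be the maximum norm of the second derivative on the closed ball of radius $\rho(\lambda)$. Apply (P7) to the positive definable function
$$\min\{\rho(\lambda),\ (1+L(\lambda))^{-1},\ \|J(\lambda)^{-1}\|^{-1}\}. \qquad □$$

The next lemma shows that one call to EXTRAPOLATE squares the parameter without losing the curve.

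**Lemma 3.6** *Let $p>4K$. For all sufficiently small $\lambda>0$, if $\|t-\xi(\lambda)\|\le\lambda^p$, then* EXTRAPOLATE$(t,\lambda)$ *does not fail, and it returns $t^+$ with $\|t^+-\xi(\lambda^2)\|\le(\lambda^2)^p$.*

*Proof* Recall that $\delta=\lambda^p$. For small $\lambda$, any point within $\mathcal{O}(\delta)$ of $(\xi(\lambda),\lambda)$ lies in the ball of Lemma 3.5. At such a point, $\partial_tE=J(\lambda)+\mathcal{O}(\lambda^{p-K})$. Each column of $M$ is an average of the corresponding column of $\partial_tE$ over such points, so
$$M=J(\lambda)+\mathcal{O}(\lambda^{p-K}).$$
Since $p>2K$, the matrix $M$ is nonsingular for small $\lambda$, with $\|M^{-1}\|\le2\lambda^{-K}$.

Fix $i\in\{0,\dots,2p\}$ and let $\xi_i:=\xi(\lambda+i\delta)$. Since $\xi$ is analytic at zero, we have $\|\xi_i-\xi(\lambda)\|=\mathcal{O}(\delta)$, and hence $\|t-\xi_i\|=\mathcal{O}(\delta)$. Suppose that $\|w-\xi_i\|\le\|t-\xi_i\|$. Let $\bar J$ be the average of $\partial_tE(\cdot,\lambda+i\delta)$ over the segment from $\xi_i$ to $w$. Because $E(\xi_i,\lambda+i\delta)=0$,
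$$w-M^{-1}E(w,\lambda+i\delta)-\xi_i=M^{-1}(M-\bar J)(w-\xi_i).$$
The matrix on the right has norm $\mathcal{O}(\lambda^{p-2K})$. Since $p>4K$, this is at most $\delta^{1/2}$ for small $\lambda$. By induction, the $4p+4$ updates in Step 12 give
$$\|w_i-\xi_i\|=\mathcal{O}(\delta^{2p+3}). \tag{3.5}$$

For small $\lambda$, the $2p+1$ interpolation nodes and the point $\lambda^2$ lie in $[0,2\lambda]\subset[0,1]$. Distinct nodes are at least $\delta$ apart, so each Lagrange basis polynomial has magnitude at most $\delta^{-2p}$ at $\lambda^2$. By (3.5), replacing the $w_i$ by the $\xi_i$ changes the output by $\mathcal{O}(\delta^3)$.

With the exact data $\xi_i$, the interpolation error at $\lambda^2$ is $\mathcal{O}(\lambda^{2p+1})$, because the derivative of $\xi$ of order $2p+1$ is bounded near zero. Altogether,
$$\|t^+-\xi(\lambda^2)\|=\mathcal{O}(\lambda^{3p}+\lambda^{2p+1}),$$
which is at most $\lambda^{2p}$ for small $\lambda$. □

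We can now show that some configuration survives.

**Lemma 3.7** *There is a configuration such that, if it is ever loaded, then all subsequent iterations are accepted.*

*Proof* Take $r$, $a$, and $b$ as above, and take $p>\max\{4K,1/\gamma\}$. Take a small rational $\bar\lambda$ and a rational vector $\bar t$ with $\|\bar t-\xi(\bar\lambda)\|\le\bar\lambda^p$. Let $\bar x:=y(\xi(0))$.

Consider an iteration with $\lambda_k\le\bar\lambda$ and $\|t_k-\xi(\lambda_k)\|\le\lambda_k^p$. By Lemma 3.6, Step 4 succeeds and $\|t^+-\xi(\lambda_k^2)\|\le(\lambda_k^2)^p$. Since $\xi$ is analytic at zero and $\Pi_r\bar x=\bar x$, both $x_k$ and $x^+$ are within $\mathcal{O}(\lambda_k)$ of $\bar x$. Using (3.1) and the fact that $F=f$ on the cube, we obtain
$$\|x^+-x_k\|=\mathcal{O}(\lambda_k)\quad\text{and}\quad f(x^+)\le f_*+\mathcal{O}(\lambda_k^\gamma).$$
We always have $\hat f_k\ge f_*$, and $\gamma>1/p$. Hence, if $\bar\lambda$ is small enough, both inequalities in Step 5 hold. The iteration is accepted, the next one satisfies the same hypotheses, and the claim follows by induction. □

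### 3.3 Global Convergence

The algorithm may settle on an earlier configuration than the one in Lemma 3.7. The acceptance tests make this harmless.

**Theorem 3.8** *Under Assumption 2.1, there are an iteration number $k_0$, a global minimizer $x_*$ of $f$, and constants $C,\gamma_*>0$ such that every iteration $k\ge k_0$ of Algorithm 1 is accepted and*
$$\|x_k-x_*\|\le2\cdot2^{-2^{k-k_0}},\qquad f(x_k)-f_*\le C\|x_k-x_*\|^{\gamma_*}. \tag{3.6}$$
*Each of these iterations uses at most $N_p$ values of $f$, where $N_p$ is given by (2.4) and $p$ belongs to the final configuration.*

*Proof* Each rejection advances the enumeration by one place. By Lemma 3.7, the algorithm cannot pass a certain configuration, so there are finitely many rejections. Let $k_0$ be such that all iterations $k\ge k_0$ are accepted.

For such $k$, we have $x_{k+1}=x^+$ and $\lambda_{k+1}=\lambda_k^2$, and $\lambda_{k_0}\le1/4$. Therefore
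$$\lambda_k^{1/2}\le2^{-2^{k-k_0}}\quad\text{and}\quad\lambda_{k+1}^{1/2}\le\tfrac12\lambda_k^{1/2}.$$
By the first inequality in Step 5, the iterates converge to a point $x_*$, and $\|x_k-x_*\|\le2\lambda_k^{1/2}$.

Since $f$ is continuous and $\{u_k\}$ is dense, $\hat f_k\to f_*$. The second inequality in Step 5 then gives $f(x_*)\le f_*$, so $x_*$ is a global minimizer. The last estimate in (3.6) holds because $f$ is Hölder continuous on the cube of the final configuration. □

We extend this result to the constrained problem
$$\min_{x\in X} f(x)\quad\text{subject to}\quad v(x)=0, \tag{3.7}$$
where $X$ is a known compact box and $v\ge0$ measures infeasibility. Equality, inequality, semidefinite, complementarity, and binary constraints with continuous subanalytic data can all be written in this way. We use a Hölder exact penalty, an idea due to Warga [23].

Let $\Pi$ be the projection onto $X$, and let $P_r:=f+r\,v^{1/r}$. Modify Algorithm 1 as follows.

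- Replace $f$ by $P_r$ and $\Pi_r$ by $\Pi$, both in (2.1) and in the algorithm.
- Take $\{u_k\}$ dense in $X$, and compute $\hat f_k$ for the current $r$ from the stored values of $f$ and $v$.
- Add the test $v(x^+)\le\lambda_k^{1/p}$ to Step 5.

**Corollary 3.9** *Suppose that $f$ and $v$ are continuous and subanalytic on $X$, and that (3.7) is feasible. Then the modified algorithm converges R-quadratically to a global solution of (3.7), with a bounded number of evaluations of $(f,v)$ per iteration.*

*Proof* Let $f_*$ be the optimal value of (3.7), and for $s\ge0$ let
$$\theta(s):=f_*-\min\{f(x):x\in X,\ v(x)\le s\}.$$
This function is definable, bounded, and nonnegative. By compactness, it tends to zero as $s\to0$. By (P6), there are $C,\gamma'>0$ with $\theta(s)\le Cs^{\gamma'}$ on $[0,\max_Xv]$. For large $r$, it follows that $rs^{1/r}>\theta(s)$ for all positive $s$ in this interval. Since $f(x)\ge f_*-\theta(v(x))$, the minimizers of $P_r$ on $X$ are then exactly the solutions of (3.7).

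Fix such an $r$. The modified function $F$ is definable, uniformly continuous, and coercive, and its minimizers are those solutions. Hence §3.1 and §3.2 apply to it. Since $v$ is Hölder continuous and vanishes at $\bar x$, the configuration in Lemma 3.7 also passes the new test when $p$ is large and $\bar\lambda$ is small.

Thus there are finitely many rejections. As in Theorem 3.8, the iterates converge R-quadratically to a minimizer $x_*$ of $P_r$ on $X$, where $r$ now belongs to the final configuration. The new test gives $v(x_*)=0$. For every feasible $x$, we conclude that $f(x_*)=P_r(x_*)\le P_r(x)=f(x)$. □

### 3.4 Evaluation Complexity

We first state the upper bound, together with its combination with TRACE. We use [7, Theorem 3.25], which gives $\|\nabla f\|\le\epsilon$ within $\mathcal{O}(\epsilon^{-3/2})$ iterations under the following assumptions. The function $f$ is $C^2$ and bounded below. Its gradient and Hessian are Lipschitz on an open convex set containing the iterates and trial points of TRACE. At those iterates, the gradients are nonzero and bounded and the Hessians are bounded.

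By the *combined method*, we mean the method that alternates one iteration of TRACE with one function evaluation of Algorithm 1, and that also evaluates the gradient at each $x_k$.

**Theorem 3.10**

1. *Under Assumption 2.1, there is a constant $C_0$, depending on $f$, such that for every $\epsilon\in(0,1/4]$, Algorithm 1 reaches $\|x_k-x_*\|\le\epsilon$ and $f(x_k)-f_*\le\epsilon$ within*
$$C_0+N_p\log_2\log_2\epsilon^{-1}$$
*function evaluations.*
2. *Under the assumptions of [7] just stated, the combined method finds a point with $\|\nabla f\|\le\epsilon$ in $\mathcal{O}(\epsilon^{-3/2})$ evaluations, within an absolute constant factor of the bound for TRACE. If Assumption 2.1 also holds, then it does so in $\mathcal{O}(\log\log\epsilon^{-1})$ evaluations.*

*Proof* By (3.6), both tolerances in part 1 are met once $k-k_0\ge\log_2\log_2\epsilon^{-1}+\mathcal{O}(1)$. The iterations before $k_0$ have a finite total cost, which proves part 1.

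For part 2, each round of the combined method uses an absolutely bounded number of evaluations and advances each method by one unit of work. The first claim therefore follows from [7]. The second follows from part 1, since $\nabla f(x_*)=0$ and $\nabla f$ is locally Lipschitz. □

The constant $C_0$ cannot be uniform over the class. For $f(x)=\min\{\|x-z\|,2\epsilon\}$ with unknown $z\in[0,1]^n$, an evaluation that returns $2\epsilon$ excludes only a ball of radius $2\epsilon$. Any deterministic method therefore needs $\Omega(\epsilon^{-n})$ evaluations for some $z$.

Our last result shows that the coefficient of $\log\log\epsilon^{-1}$ cannot be uniform either, and that no smaller order of growth is possible. Here $x_k$ denotes the $k$th point evaluated by a method. We count reported points as evaluated.

**Theorem 3.11** *Let $\tau>1$ and let $\nu$ be a positive integer. There is $A>0$ with the following property. Consider any deterministic method that, at each point it chooses, receives $f$ and its derivatives of order less than $\nu$. Then there is a Lipschitz function $f:\mathbb{R}\to\mathbb{R}$ that satisfies Assumption 2.1, is analytic away from its unique minimizer $x_*$, and satisfies*
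$$\tfrac23|x-x_*|\le f(x)\le2|x-x_*|\ \text{ for all }x,\qquad f(x_k)\ge\exp(-A\tau^k)\ \text{ for all }k\ge1.$$
*In particular, on this function the method needs at least $(\log\log\epsilon^{-1}-\log A)/\log\tau$ evaluations to reach $f\le\epsilon$, for every $\epsilon\in(0,1)$.*

*Proof* Choose a positive integer $q$ so large that
$$\kappa:=\tau-1-\frac{\nu\tau}{q(\tau-1)}>0.$$
For a real power series $W(s)=\sum_jW_js^j$, define the submultiplicative norm $|W|_*:=\sum_j|W_j|2^j$. Call $W$ *admissible* if $|W|_*\le1/2$ and $W_j=0$ for $0<j<q$.

For admissible $W$ and $v\ge0$, set
$$s(v):=\big(v/(1+v)\big)^{1/q}\quad\text{and}\quad w(v):=W(s(v)).$$
Then $|w'(v)|\le\sum_{j\ge q}|W_j|j/q\le1/2$. Hence the maps $v\mapsto w(v)+v$ and $v\mapsto w(v)-v$ are monotone, with slopes of magnitude between $1/2$ and $3/2$. They map $[0,\infty)$ onto the two half-lines that start at $W(0)$. Define $f_W$ on $\mathbb{R}$ by
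$$f_W(w(v)\pm v)=v.$$
This function is Lipschitz, is analytic away from $x_*=W(0)$, and satisfies the stated two-sided bound. It is subanalytic because $W$ is analytic near $[0,1]$. At a point where $f_W=v>0$, its derivatives of order less than $\nu$ are determined by the sign $\pm$ and the derivatives of $w$ at $v$ of order less than $\nu$.

Let $d_k:=\exp(-A\tau^k)$ for $k\ge0$. We construct admissible polynomials $W^k$, starting from $W^0=0$. Suppose that the method, run on $f_{W^{k-1}}$, evaluates $x_1,\dots,x_{k-1}$, receives values $v_i\ge d_i$, and then chooses $x_k$.

If $|x_k-W^{k-1}(0)|\ge2d_k$, set $W^k:=W^{k-1}$. Otherwise, let
$$P(s):=\prod_{i<k}\big(1-s/s(v_i)\big)^\nu,$$
let $Q$ be the Taylor polynomial of $1/P$ at zero of degree $q-1$, and set
$$W^k:=W^{k-1}+4d_kPQ.$$
Since $PQ=1+\mathcal{O}(s^q)$, the coefficients of orders $1,\dots,q-1$ remain zero. In both cases, $|x_k-W^k(0)|\ge2d_k$.

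We next bound the perturbation. For $i<k$, we have $1/s(v_i)\le2d_i^{-1/q}$. Therefore
$$|P|_*\le\prod_{i<k}\big(5d_i^{-1/q}\big)^\nu\le5^{\nu k}\exp\Big(\frac{A\nu\tau^k}{q(\tau-1)}\Big).$$
The coefficient of $s^j$ in $1/P$ is a sum of at most $(\nu k)^j$ products, each having $j$ factors of the form $1/s(v_i)$. It follows that $|Q|_*\le q(4\nu k)^q/d_{k-1}$. Combining these bounds,
$$|W^k-W^{k-1}|_*\le4q(4\nu k)^q\,5^{\nu k}\exp(-A\kappa\tau^{k-1}).$$
For $A$ large enough, depending only on $\tau$ and $\nu$, the right-hand side is at most $2^{-k-1}$ for all $k\ge1$. Thus every $W^k$ is admissible.

The perturbation vanishes to order $\nu$ at each $s(v_i)$ with $i<k$, so the first $k-1$ answers are unchanged. The method, run on $f_{W^k}$, therefore again chooses $x_k$. It receives the value
$$v_k\ge\tfrac23|x_k-W^k(0)|\ge d_k,$$
which completes the induction.

The polynomials $W^k$ converge in $|\cdot|_*$ to an admissible series $W$. Their derivatives converge uniformly on $[0,1]$, so $f_W$ gives all of the same answers. Taking $f=f_W$ proves the theorem. □

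## 4 Conclusion

We have shown that one deterministic method, using only function values, converges R-quadratically to a global minimizer of every continuous subanalytic function that attains its minimum. The number of evaluations per iteration is bounded for each function. On this class, nonsmoothness and degeneracy affect the constants in the $\mathcal{O}(\log\log\epsilon^{-1})$ bound but not its order. The order is optimal for deterministic methods, and the dependence of the constants on the function cannot be removed.

Two questions remain open. The first is whether the $2^n$ sample points in (2.3) can be replaced by polynomially many, for example when $f$ is convex. The second is whether the enumeration of configurations can be replaced by an adaptive rule, in the way that TRACE adapts its radius, if one asks only for a stationary point. Positive answers would be needed to turn the construction into a practical method.

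## A Properties of Definable Sets

The globally subanalytic sets are the sets definable in the o-minimal structure $\mathbb{R}_{\mathrm{an}}$. They include all semialgebraic sets and all compact subanalytic sets. A map is definable if its graph is. We use the following facts; see [10,11] and, for (P7), the piecewise uniform asymptotics theorem in [11,19]. An introduction to subanalytic geometry is given in [5].

**(P1)** A set described by a first-order formula in finitely many definable sets and maps is definable. A definable subset of $\mathbb{R}$ is a finite union of points and intervals.

**(P2)** If $S\subset\mathbb{R}^d\times\mathbb{R}^{d'}$ is definable and every fiber $S_x:=\{y:(x,y)\in S\}$ is finite, then the cardinalities of the fibers are bounded.

**(P3)** For such a definable $S$, with arbitrary fibers, there is a definable map that selects a point of $S_x$ whenever $S_x\neq\emptyset$.

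**(P4)** Let $\ell$ be a positive integer, and consider a definable map on an open subset of $\mathbb{R}^d$. The points having no neighborhood on which the map is $C^\ell$ form a definable set of dimension less than $d$.

**(P5)** With the convention $\dim\emptyset=-\infty$, the dimension of a finite union of definable sets is the largest of their dimensions. If $S$ is definable and nonempty, then $\dim(\operatorname{cl}S\setminus S)<\dim S$. If $S\subset\mathbb{R}^d\times\mathbb{R}$ is definable and $\dim S\le d$, then $\{x:S_x\text{ is infinite}\}$ is definable and has dimension less than $d$.

**(P6)** If $\zeta$ is a bounded definable map on an interval $(0,\bar\mu)$, then there is a positive integer $q$ such that $\lambda\mapsto\zeta(\lambda^q)$ agrees, for small $\lambda>0$, with a map that is analytic near zero.

**(P7)** If $\phi:S\times(0,1)\to(0,\infty)$ is definable, then there is a positive integer $\alpha$ such that, for each $x\in S$, we have $\phi(x,h)>h^\alpha$ for all sufficiently small $h>0$. The threshold on $h$ may depend on $x$.
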